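# Balanced Residual Trees for Higher-Order Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference combines $n$ labeled points, $N$ unlabeled points and a fixed predictor to estimate a mean. Kher, Oikonomou and Zampetakis [1] correct the predictor in two ways. PART averages residuals over the leaves of a tree. PAQ interpolates them, and converges faster when they are smooth. We ask whether the faster rate requires leaving the class of trees, and show that it does not.

For residuals with $s\ge2$ derivatives in dimension $d$ and noise variance $\sigma^2$, we construct one axis-aligned tree with at most $L$ leaves for which the PART formula has mean squared error
$$O\big(\sigma^2n^{-1}+N^{-1}+n^{-1}L^{-2s/d}\big).$$
The tree depends on the labeled features but not on the responses. For $L\le n/\log^5n$, we prove that this rate is minimax among such trees, up to constants. Trees built independently of the labeled sample cannot improve on $n^{-1}L^{-2/d}$, even for linear residuals. In the setting where PAQ attains $N^{-1}+n^{-4}$, our tree attains $N^{-1}+n^{-5}\log^4n$.

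## 1 Introduction

Scientists increasingly use machine learning predictions in place of measurements that are too costly to collect at scale. Prediction-powered inference (PPI) [2] makes this practice valid. It averages the predictions over a large unlabeled sample and adds a rectifier, estimated from a small labeled sample, that removes the predictor's bias.

Kher, Oikonomou and Zampetakis [1] study how computation can improve the rectifier. Their PART estimator partitions the feature space with a tree and weights each leaf's mean residual by the leaf's unlabeled mass. Its asymptotic variance is governed by the residual variance within leaves. Their PAQ estimator uses polynomial interpolation to obtain faster rates for smooth, deterministic residuals in one dimension.

This division of labor appears to be forced. A step function with $L$ pieces approximates even a linear function only to order $L^{-1/d}$, so a tree seems unable to use more than one derivative.

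> **Question:** *Can a single tree, with ordinary leaf averages and ordinary leaf weights, attain the rates of higher-order quadrature?*

We show that it can. The approximation argument treats the tree as fixed, whereas PART builds its tree from the sample it averages. Once the labeled features are visible, so is the error that any candidate tree makes on any polynomial. Thresholds can then be placed so that the errors of nearby leaves cancel.

### 1.1 Our Contributions

We introduce *Balanced PART* (B-PART), which keeps the PART formula and changes the splitting rule.

**Higher-Order Rates.** B-PART has rectifier error of order $n^{-1/2}L^{-s/d}$, for every dimension and smoothness and for an unknown feature density (Theorem 1). This is the rate of a control variate built from $L$ polynomials [3]. It also yields intervals that are asymptotically shorter than those of PAQ when unlabeled data are plentiful (Corollary 1).

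**Matching Lower Bounds.** No tree chosen from the features does better by more than a constant (Theorem 2). Trees chosen on a separate sample remain at the first-order rate (Theorem 3). Reusing the labeled sample therefore gives a polynomial gain.

**Scope.** These are results about rates. Our constants are very large, and we claim no efficient implementation. The deepest tree we analyze misses the optimal rate over all estimators, $n^{-1-2s/d}$ [4, 5], by a factor $(\log n)^{2s/d}$. Theorem 2 does not cover splitting rules that read the responses.

## 2 Preliminaries

*Notation.* We write $P_n$, $\widetilde P_N$ and $\overline P$ for the empirical measures of the labeled, unlabeled and pooled features. The norm $\|g\|_{C^s}$ is the largest supremum of a partial derivative of order at most $s$, in absolute value. The oscillation of $g$ on a set $z$ is $\operatorname{osc}_z g$. For a random vector, $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. Positive constants $c,C$ depend only on $d$, $s$ and the density bound $\rho_0$ below.

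*Uniform Deviations.* Let $N\ge n\ge3$. By the Vapnik–Chervonenkis relative deviation inequalities [6], there is an event $\Omega$ of probability at least $1-n^{-1-2s}$ on which every axis-aligned box $R$ satisfies
$$|P_n(R)-P_X(R)|+|\widetilde P_N(R)-P_X(R)|\le C\sqrt{\frac{P_X(R)\log n}{n}}+\frac{C\log n}{n}.\tag{1}$$

*Moment Inequalities.* The expectation of a convex function of a sample sum is no larger without replacement than with replacement [7]. For independent centered vectors and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iV_i\|_q\le C_q(\sum_i\|V_i\|_q^2)^{1/2}$.

### 2.1 Model

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ and, independently, $N\ge n$ i.i.d. features from $P_X$. The target is $\mu=\mathbb E[Y]$. For a fixed predictor $f$, write
$$Y=f(X)+r(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0.$$

### 2.2 The PART Formula

Let $T$ be an axis-aligned binary tree. Suppose leaf $\ell$ contains $n_\ell\ge1$ labeled points and a proportion $p_\ell$ of the unlabeled points. Give each labeled point in that leaf the weight $W_i=p_\ell/n_\ell$, and define
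$$\hat\mu_T=\widetilde P_Nf+\sum_iW_i\big(Y_i-f(X_i)\big),\qquad \mathcal E_T(g)=\sum_iW_i\,g(X_i)-\widetilde P_Ng.$$
This is PART with the coefficient on $f$ set to one, as in PAQ. Its error is
$$\hat\mu_T-\mu=\big[\widetilde P_N(f+r)-\mu\big]+\mathcal E_T(r)+\sum_iW_i\varepsilon_i.\tag{2}$$
We call a tree *label-blind* if it is a function of the labeled features, the unlabeled features and independent randomness. The same label-blind tree serves every response variable.

## 3 Our Estimator

### 3.1 The B-PART Estimator: *Quadrature by the Placement of Splits*

We outline the construction here. Appendix B gives a motivating example, and Appendix C gives the full definition.

> **B-PART Estimator: Construction**
>
> **1. Candidate Splits.** Divide the feature space into order $L$ equal cubes, called cells. Give each cell two candidate thresholds for its last split, and pick one at random as the default. Color each cell red or blue at random.
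>
> **2. Balancing.** In each block of neighboring cells, compute the red cells' error on polynomials of degree below $s$. Switch thresholds in blue cells, at random, to offset it. Repeat with ever closer pairs of thresholds, and then on ever larger blocks. Do the same with the colors exchanged.
>
> **3. Estimation.** Return $\hat\mu_T$ for the resulting tree.

**Assumption 1 (Regularity for B-PART).** Fix integers $d\ge1$ and $s\ge2$, and a number $\rho_0>1$.

1. $P_X$ has a density on $[0,1]^d$ with values in $[\rho_0^{-1},\rho_0]$.
2. $\|f\|_\infty\le1$, $\|r\|_{C^s}\le1$, and $\operatorname{Var}(Y\mid X)\le\sigma^2\le1$.

The construction uses $d$, $s$ and $\rho_0$. The density need not be known or continuous.

**Theorem 1 (Higher-order accuracy of B-PART).** *There is $c_0>0$ such that the following holds for $d+1\le L\le c_0n/\log n$. The B-PART tree is label-blind and has at most $L$ leaves, each with at least two labeled points. Under condition 1, for every $g=g_0+g_1$ with $g_0$ bounded and measurable and $g_1\in C^s$,*
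$$\mathbb E\,\mathcal E_T(g)^2\le\frac Cn\Big(\|g_0\|_\infty+L^{-s/d}\|g_1\|_{C^s}\Big)^2+\frac{CL}{N^2}\|g\|_\infty^2.\tag{3}$$
*Under both conditions,*
$$\mathbb E(\hat\mu_T-\mu)^2\le\Big(1+C\sqrt{\tfrac{L\log n}{n}}\Big)\frac{\mathbb E\operatorname{Var}(Y\mid X)}{n}+\frac CN+\frac{C}{nL^{2s/d}}.\tag{4}$$

Taking $g_1=0$ shows that the same tree keeps the PPI rate for arbitrary bounded residuals. For $d=1$, $s=2$ and deterministic labels, $n^{3/4}$ leaves already match the $N^{-1}+n^{-4}$ bound of PAQ. Taking $L\asymp n/\log n$ gives $N^{-1}+n^{-5}\log^4n$.

**Corollary 1 (Confidence intervals).** *Fix a distribution satisfying condition 1, with $\varepsilon=0$, $f$ bounded, $r\in C^s$ and $\operatorname{Var}(Y)>0$. Take $L=\lfloor c_0n/\log n\rfloor$, $\delta_n=n^{-1/2}L^{-s/d}$, and any $a_n\to\infty$. If $\hat S^2$ is the sample variance of the labels, then*
$$\hat\mu_T\pm\big(\Phi^{-1}(1-\alpha/2)\,\hat S/\sqrt N+a_n\delta_n\big)$$
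*has asymptotic coverage at least $1-\alpha$.*

*Proof.* By (3), $\mathcal E_T(r)=O_p(\delta_n+\sqrt L/N)$, and $\sqrt L/N=o(N^{-1/2})$. Hence $\Pr(|\mathcal E_T(r)|>a_n\delta_n+tN^{-1/2})\to0$ for every $t>0$. Apply the central limit theorem to the first term of (2), use the consistency of $\hat S$, and let $t\downarrow0$. ∎

For $d=1$ and $s=2$, the width is $O_p(N^{-1/2}+a_nn^{-5/2}\log^2n)$, compared with $O_p(N^{-1/2}+n^{-2})$ for PAQ.

### 3.2 Optimality: *The Value of a Leaf and the Cost of Sample Splitting*

**Theorem 2 (Minimax rate for label-blind trees).** *Fix $f$ with $\|f\|_\infty\le1$. For $n\ge C$ and $d+1\le L\le n/\log^5n$,*
$$\inf_T\sup_P\ \mathbb E(\hat\mu_T-\mu)^2\ \asymp\ \frac{\sigma^2}{n}+\frac1N+\frac1{nL^{2s/d}}.$$
*The infimum is over label-blind trees with at most $L$ leaves, and the supremum is over distributions satisfying Assumption 1.*

**Theorem 3 (Saturation under sample splitting).** *Let $X$ be uniform, $\varepsilon=0$, and $r(x)=d^{-1}\sum_ix^{(i)}$. Suppose $T$ has at most $L\le c_0n/\log n$ leaves, and that $T$ and the unlabeled sample are jointly independent of the labeled sample. Give leaves without labeled points any values chosen in advance. Then*
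$$\mathbb E(\hat\mu_T-\mu)^2\ge c\,n^{-1}L^{-2/d}.$$

Theorem 3 applies even to a tree built with full knowledge of the distribution. The separation from (4) is already present for a large fixed $L$ as $n\to\infty$ and $n/N\to0$. This is consistent with [1, Theorem 1], whose assumptions make the fitted tree converge to a deterministic tree. The B-PART tree remains random in the limit.

## A Related Work

**Stratified Rectifiers.** StratPPI [8] uses predefined strata, while PART [1] and the survey estimator of [9] learn strata with a tree. These analyses measure precision by the variance within strata. Theorem 1 shows that this quantity is not a lower bound for a data-dependent tree.

**Monte Carlo Integration.** The mean squared error rate $n^{-1-2s/d}$ goes back to Bakhvalov [4]. It is attained with designed nodes [10], and with i.i.d. nodes and higher-order control variates [5]. Freely chosen weights on random nodes, including positive weights, are studied in [13, 14]. Our contribution is to obtain higher-order rates when the weights are dictated by a tree.

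Among piecewise-constant methods, control neighbors [11] are optimal for $s\le1$, and their authors note that piecewise-constant approximation prevents a faster rate for their estimator. The only higher-order partition rule on i.i.d. nodes that we know is the random trapezoid rule [12]. It can be read as a one-dimensional tree with one point per leaf, and has rate $n^{-4}$.

**Balancing.** Matching known moments is the idea of survey calibration [15]. Choosing a random sign whose mean opposes the current imbalance comes from the self-balancing walk [16], and discrepancy methods are applied to integration in [17]. Passing rounding error to later decisions is the principle of sigma-delta quantization [18]. Our two colors are a form of cross-fitting. The lower bound uses product test functions in the manner of Roth [19].

## B Motivating Example for B-PART

Let $X$ be uniform on $[0,1]$, let $r(x)=x$, and suppose leaf masses are known. Split once at $t$, and let $\bar x_L,\bar x_R$ be the labeled means on the two sides. With $F_n$ the empirical distribution function, the error is
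$$t\bar x_L+(1-t)\bar x_R-\tfrac12=\big(\bar x-\tfrac12\big)+\big(F_n(t)-t\big)(\bar x_R-\bar x_L).$$
Since $\bar x_R-\bar x_L\to1/2$, moving the threshold to $t+\lambda$ changes the error by
$$\tfrac12\big(F_n(t+\lambda)-F_n(t)-\lambda\big)+o_p(n^{-1/2}).$$
The change has order $\sqrt{\lambda/n}$ and can be computed without labels. Distant thresholds thus give corrections as large as the error itself, and close thresholds give fine corrections.

The difficulty is to combine many corrections without biasing the estimate of the non-polynomial part of $r$. Biases add over cells, whereas independent centered errors add in squares.

## C B-PART Estimator: Implementation and Analysis

### C.1 Constructing the Tree

Set $J=10(4s+5)$. We choose, in this order, a small $\eta$ with $1/\eta$ a multiple of four, a small $\lambda_0$, a large power of two $G$, and a small $c_0$.

**Cells and Blocks.** Let $h$ be the smallest power of $1/2$ with $(d+1)h^{-d}\le L$, and put $w=(h^d/n)^{1/2}$. Then $h\asymp L^{-1/d}$. Cells are the dyadic cubes of side $h$. Define
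$$M_0=1,\qquad M_k=G^{d2^{k-1}}\quad(k\ge1).$$
A level-$k$ block is a dyadic cube made of $M_k$ cells, with side $H_k=M_k^{1/d}h$. Its children are the level-$(k-1)$ blocks inside it. Let $k_*$ be the last level with $H_k\le1$. Since $M_k\ge G^k$, any factor $C^k$ with $C$ independent of $G$ is at most $M_k^{0.1}$ once $G$ is large.

For a cell $z$, let $m$ and $\bar m$ be its labeled and pooled counts. Let $\mathcal F$ be generated by the unordered pooled features and the labeled counts of all cells. Call the sample *regular* if both of the following hold:

- Every cell has $nh^d/(2\rho_0)\le m\le\min\{2\rho_0nh^d,\,3\bar m/4\}$.
- Every cube in the grid of side $\eta h$ has pooled mass within a factor $2\rho_0$ of its volume.

Regularity is $\mathcal F$-measurable. If it fails, return the one-leaf tree.

Until Step 5 below, we condition on $\mathcal F$ and assume regularity. The labeled points of each cell are then a uniform $m$-subset of its pooled points, independently across cells. Taking $c_0$ small makes $m$ larger than any prescribed constant.

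**Candidate Splits.** Each cell independently draws a *type* with four independent parts: a uniform color, a uniform direction $i\in\{1,\dots,d\}$, a uniform pass $j\in\{0,\dots,J-1\}$, and a level $k\ge1$ with probability $2^{-k}$. Its amplitude is $\beta=M_k^{-j/10}$. It also draws an independent uniform sign $\xi_z$ and an independent $U_z\sim\operatorname{Unif}[0,1]$.

With $d-1$ splits, cut from a fixed corner of the cell a rod of length $h$ in direction $i$ and thickness $\eta h$ in the other directions. Order the rod's pooled points by coordinate $i$; almost surely there are no ties. Let $A$ be those below the midpoint, $S$ the next $K$, and $B$ the rest. Option $+$ splits the rod into $(A\cup S,\,B)$, and option $-$ splits it into $(A,\,S\cup B)$. Under either option the cell has $d+1$ leaves.

To choose $K$, let $\omega(x)=\min\{x,\sqrt x\}$ and $t=\beta\,\omega(\lfloor\lambda_0\bar m\rfloor m/\bar m)$. Let $K$ be the least positive integer with $\omega(Km/\bar m)\ge t$. Set $\gamma=1$ if $K\ge2$, and $\gamma=t/\omega(m/\bar m)\le1$ if $K=1$. Then
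$$t\le\gamma\,\omega(Km/\bar m)\le2t,\qquad t\asymp\beta\sqrt m.\tag{5}$$
Let $B'$ consist of the pooled points in the last quarter of the rod. For small $\lambda_0$, regularity gives $B'\subset B$ and $|B'|\ge|B|/(16\rho_0^2)$. Every candidate leaf holds at least a constant fraction of the cell's pooled points, with a constant that does not depend on $\lambda_0$.

**The Effect of a Switch.** Define the cell's error under each option by
$$e_z^\pm(g)=\sum_{\ell\subset z}\overline P(\ell)\,\big(\text{labeled mean of }g\text{ in }\ell-\text{pooled mean of }g\text{ in }\ell\big),$$
omitting leaves without labeled points. These functionals vanish on constants.

Let $\lambda_A$, $m_A$ and $\bar g_A$ be the fraction $|A|/\bar m$, the labeled count of $A$, and the labeled mean of $g$ in $A$. Use the same notation for the other sets. If $m_A,m_B\ge1$, collecting coefficients gives
$$e_z^+(g)-e_z^-(g)=\overline P(z)\big[u(\bar g_A-\bar g_B)+(u-v)(\bar g_B-\bar g_S)\big],\tag{6}$$
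where
$$u=\frac{\lambda_Sm_A-\lambda_Am_S}{m_A+m_S},\qquad v=\frac{\lambda_Sm_B-\lambda_Bm_S}{m_B+m_S}.$$
When $m_S=0$, we have $u=v$ and the second term is absent.

For a small absolute constant $c_1$, call the cell *good* if $m_A,m_B\ge1$ and
$$c_1\le\frac{m|u|}{\omega(\lambda_Sm)}\le\frac1{c_1},\qquad |u-v|\le\eta|u|,\qquad m_{B'}\ge\frac{m_B}{32\rho_0^2}.$$
Put $b_z=\frac\gamma2(e_z^+-e_z^-)$ for good cells, and $b_z=0$ otherwise.

**Moment Vectors.** On a block $Q$ of side $H$, equip the polynomials of degree below $s$, modulo constants, with the norm $\|\varphi\|_Q^2=|Q|^{-1}\int_Q|\nabla\varphi|^2$. Scaling and equivalence of norms give
$$\sup_Q|\nabla\varphi|+H\sup_Q|\nabla^2\varphi|\le C_{d,s}\|\varphi\|_Q.\tag{7}$$
For a linear functional $\nu$ that vanishes on constants, let $[\nu]_Q$ be the vector of values $\nu(\varphi)/(wh)$ over a fixed orthonormal basis. Then
$$|\nu(\varphi)|\le wh\,|[\nu]_Q|\,\|\varphi\|_Q,\qquad |[\nu]_Q|\le C\,|[\nu]_{Q'}|\quad\text{for }Q'\subset Q.\tag{8}$$

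**Balancing.** We describe how blue cells correct red cells. Let $\mathcal G$ be generated by $\mathcal F$, all types, and the labeled subsets of the blue cells. For $k=1,\dots,k_*$, each level-$k$ block $Q$, and $j=0,\dots,J-1$, perform the following pass. Write $M=M_k$ and $\beta_j=M^{-j/10}$.

1. Compute the current imbalance
$$I_j=\Big[\sum_{\text{red }z\subset Q}e_z^{\xi_z}+\sum_{\text{processed blue }z\subset Q}\Delta_z\Big]_Q.$$
2. The *active* cells are the blue cells of $Q$ with level $k$ and pass $j$. Put $\mathbf b_z=[b_z]_Q$ and $\Gamma=\sum_{\text{active}}\mathbf b_z\mathbf b_z^\top$. Let $E$ be the event $\Gamma\succeq c_22^{-k}M\beta_j^2\,\mathrm{Id}$, with $c_2$ from Lemma 2.
3. On $E$, set
$$I_j'=I_j\mathbf 1\{|I_j|\le\beta_jM^{0.9}\},\qquad \tau_j=I_j'-\mathbb E[I_j'\mid\mathcal G],\qquad \theta_z=-\mathbf b_z^\top\Gamma^{-1}\tau_j.$$
Off $E$, set $\tau_j=0$ and $\theta_z=0$.
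4. Process each active cell: *flag* it if $U_z<-\xi_z\theta_z$, and put $\Delta_z=-2\xi_zb_z\mathbf 1\{z\text{ is flagged}\}$.

The conditional expectation averages over uniform subsets of pooled points and the algorithm's own randomness. It involves no unknown quantity.

Run this procedure separately with the colors exchanged, starting from the same defaults. Finally, each flagged cell takes option $-\xi_z$ with probability $\gamma$, using a fresh coin. In all other cases the cell takes option $\xi_z$. If some leaf has fewer than two labeled points, return the one-leaf tree.

### C.2 Establishing the Error Bound

Constants do not depend on $G$ until we fix it in Step 3.

**Lemma 1 (A single cell).** *Conditionally on the type of $z$, the following hold for bounded $g$.*

*(a) $e_z^\pm(g)$ is centered, and $\|e_z^\pm(g)\|_q\le C_q\,w\operatorname{osc}_zg$.*

*(b) The cell is good with probability at least $c$.*

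*(c) On a good cell, $\gamma\overline P(z)|u|\asymp\beta w$. Consequently $|b_z(g)|\le C\beta w\operatorname{osc}_zg$.*

*Proof.* (a) Given its labeled count $n_\ell\ge1$, a leaf contains a simple random sample. Its labeled mean is therefore unbiased for its pooled mean, with $L^q$ error at most $C_qn_\ell^{-1/2}\operatorname{osc}_zg$. We have $n_\ell\ge cm$ outside an event of probability $e^{-cm}$. The claim follows from $\overline P(\ell)\le Ch^d$ and $h^d/\sqrt m\asymp w$.

(b) Put $x=\lambda_Sm$ and $D=m_S-x$. If $x\le1/2$, then $m_S=0$ with probability at least $1/2$, in which case $|D|=\omega(x)$. If $x>1/2$, the hypergeometric variance formula and $m\le3\bar m/4$ give $x/8\le\mathbb ED^2\le x$. Comparison with the binomial gives $\mathbb ED^4\le5x^2$, so the Paley–Zygmund and Chebyshev inequalities apply. In both cases,
$$2c_1\omega(x)\le|D|\le\omega(x)/(2c_1)$$
with probability at least an absolute constant.

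By Chebyshev's inequality, we keep half of this probability while also requiring $m_A,m_B,m_{B'}$ to lie within $C\sqrt m$ of their means. The numerator of $u$ is $\lambda_S(m_A-\lambda_Am)-\lambda_AD$, and $\lambda_S\sqrt m/\omega(x)\le\sqrt{\lambda_0}+m^{-1/2}$. The same holds for $v$. Thus both $u$ and $v$ equal
$$-\frac Dm\Big(1+O\big(\sqrt{\lambda_0}+m^{-1/2}\big)\Big),$$
with an implied constant independent of $\lambda_0$. The cell is good when $\lambda_0$ is small and $m$ is large.

(c) Combine (5), (6) and the definition of a good cell. ∎

**Lemma 2 (Switches reach every moment).** *There is $c_2>0$ such that every pass has $\Pr(E^c)\le C\exp(-c4^{-k}M)$. For large $G$, every $|\theta_z|\le1$.*

*Proof.* Let $\|\varphi\|_Q=1$. Consider a good active cell with direction $i$ and center $x_z$. The labeled centroids of $B$ and $A$ differ in coordinate $i$ by at least $(m_{B'}/m_B)h/4\ge h/(128\rho_0^2)$. They differ by at most $\eta h$ in every other coordinate. Expanding $\varphi$ at $x_z$ in (6), and using (7) and $h/H_k\le1/G$, gives
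$$\frac{|b_z(\varphi)|}{wh}\ge c\beta_j\Big(\frac{|\partial_i\varphi(x_z)|}{128\rho_0^2}-C'_{d,s}\big(\eta+G^{-1}\big)\Big)_+.$$
Some partial derivative of $\varphi$ has magnitude at least $d^{-1/2}$ somewhere in $Q$. By (7), it has at least half that magnitude at a fixed fraction of the cell centers, once $G$ is large. Choose $\eta$ and $G$ so that $C'_{d,s}(\eta+G^{-1})\le1/(512\rho_0^2\sqrt d)$.

Each of these cells is active, has the required direction, and is good with probability at least $c2^{-k}$. Hence $\mathbb E\Gamma\succeq2c_22^{-k}M\beta_j^2\,\mathrm{Id}$ for some $c_2>0$. Each entry of $\Gamma$ is a sum of $M$ independent terms bounded by $C\beta_j^2$, so Hoeffding's inequality gives the first claim.

For the second, $|\tau_j|\le2\beta_jM^{0.9}$, and so
$$|\theta_z|\le\frac{C2^k|\tau_j|}{M\beta_j}\le C2^kM^{-0.1}\le1.\tag{9}$$
∎

**Proof of Theorem 1.** The argument has five steps. Let $\nu_Q$ be the sum of the red default errors and the blue corrections in $Q$ just after the passes of $Q$. Let $\Delta_Q$ be the sum of the corrections made in those passes. Then
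$$\nu_Q=\sum_{Q'\text{ child of }Q}\nu_{Q'}+\Delta_Q,\qquad \nu_z=e_z^{\xi_z}\mathbf 1\{z\text{ is red}\}.$$
Let $\nu$ be the sum of $\nu_Q$ over the blocks of level $k_*$.

**1. Centering and independence.** The pairs $(\xi_z,U_z)$ of the active cells are independent of everything used earlier in this run. By (9), averaging $\Delta_z$ over its pair gives $\theta_zb_z$. The quantities $b_z$, $\Gamma$ and $E$ are $\mathcal G$-measurable, and $\mathbb E[\tau_j\mid\mathcal G]=0$. Therefore
$$\mathbb E[\Delta_z(g)\mid\mathcal G]=0\quad\text{for every bounded }g.$$
Together with Lemma 1(a), this shows that $I_j$, $\nu_Q(g)$ and $\Delta_Q(g)$ are centered given $\mathcal G$.

Cells are independent. By induction, $\mathbb E[I_j'\mid\mathcal G]$ and everything else computed in $Q$ depend only on the cells of $Q$. Distinct blocks of the same level are thus independent.

Since $\sum_z\theta_z\mathbf b_z=-\tau_j$, we also have
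$$I_{j+1}=I_j-\tau_j+\zeta_j,\qquad\|\zeta_j\|_q\le C_q\beta_j\sqrt M.\tag{10}$$
Here $I_J=[\nu_Q]_Q$, and $\zeta_j$ is a sum of at most $M$ conditionally independent centered vectors of length at most $C\beta_j$.

**2. Cancellation of polynomial moments.** Put $q_j=2^{J+1-j}$. We begin with a crude bound. By (10),
$$\|I_{j+1}\|_{q_0}\le3\|I_j\|_{q_0}+C\sqrt M.$$
By (8) and the Marcinkiewicz–Zygmund inequality,
$$\|I_0\|_{q_0}\le C\sqrt{M_k/M_{k-1}}\,\max_{Q'}\|[\nu_{Q'}]_{Q'}\|_{q_0}.$$
Lemma 1(a) gives $\|[\nu_z]_z\|_{q_0}\le C$. Induction on $k$ now yields $\|I_0\|_{q_0}\le C^k\sqrt M\le M^{0.7}$.

We next show by induction on $j$ that
$$\|I_j\|_{q_j}\le\beta_jM^{0.7}.\tag{11}$$
Let $O=I_j-I_j'$. Since $|O|\le|I_j|^2/(\beta_jM^{0.9})$, the hypothesis gives $\|O\|_{q_{j+1}}\le\beta_j\sqrt M$. On $E$, the centering of $I_j$ gives $I_j-\tau_j=O-\mathbb E[O\mid\mathcal G]$. Off $E$, Hölder's inequality and Lemma 2 give
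$$\|I_j\mathbf 1_{E^c}\|_{q_{j+1}}\le\beta_jM^{0.7}\Pr(E^c)^{1/q_j}\le\beta_j\sqrt M.$$
Thus (10) yields $\|I_{j+1}\|_{q_{j+1}}\le C\beta_j\sqrt M\le\beta_{j+1}M^{0.7}$ for large $G$, which proves (11).

Taking $j=J$, and using Lemma 1(a) at level zero, we obtain for every level-$k$ block
$$\|[\nu_Q]_Q\|_2\le\epsilon_k:=CM_k^{-4s-4}.\tag{12}$$

**3. Corrections in large blocks are rare.** Let $V_j$ be $\beta_j$ times the number of cells flagged in pass $j$, and let $V=\sum_jV_j$. By (9) and Lemma 1(c),
$$\mathbb EV_j\le C2^k\,\mathbb E|I_j|,\qquad|I_{j+1}|\le|I_j|+CV_j.$$
Iterating gives $\mathbb EV\le(C2^k)^J\mathbb E|I_0|\le M\,\mathbb E|I_0|$. Also $V\le M$, and $\mathbb E|I_0|\le CM\epsilon_{k-1}$ by (8) and (12). Hence $\mathbb EV^2\le CM^3\epsilon_{k-1}$.

Now fix $G$ and allow constants to depend on it. Since $M_k=M_{k-1}^2$ for $k\ge2$, and $M_1$ is a constant, for $k\ge1$ we have
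$$\epsilon_{k-1}\le CM_k^{-2s-2},\qquad\mathbb EV^2\le CM_k^{1-2s}.\tag{13}$$
Lemma 1(c) also gives
$$|\Delta_Q(g)|\le CwV\max_{z\subset Q}\operatorname{osc}_zg.\tag{14}$$

**4. From moments to functions.** Every sum below over the blocks of one level has at most $h^{-d}$ independent centered terms. Recall that $h^{-d}w^2=1/n$.

For bounded $g$, write $\nu(g)=\sum_z\nu_z(g)+\sum_k\sum_Q\Delta_Q(g)$. Lemma 1(a), (13) and (14) give
$$\|\nu(g)\|_2\le\frac{C\|g\|_\infty}{\sqrt n}\Big(1+\sum_{k\ge1}M_k^{-1/2}\Big)\le\frac{C\|g\|_\infty}{\sqrt n}.\tag{15}$$

Now let $\|g\|_{C^s}\le1$. Let $t_Q$ be its Taylor polynomial of degree $s-1$ at the center of $Q$, so that $|\nabla(g-t_Q)|\le CH_k^{s-1}$ on $Q$. Define
$$X_Q=\sum_{Q'\text{ child of }Q}\nu_{Q'}(t_{Q'}-t_Q)+\Delta_Q(g-t_Q).$$
Then $\nu_Q(g-t_Q)=\sum_{Q'}\nu_{Q'}(g-t_{Q'})+X_Q$, and telescoping gives
$$\nu(g)=\sum_z\nu_z(g-t_z)+\sum_{k=1}^{k_*}\ \sum_{Q\text{ of level }k}X_Q+\sum_{Q\text{ of level }k_*}\nu_Q(t_Q).$$
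The first sum has second moment at most $Ch^{2s}/n$, by Lemma 1(a). For the middle terms, (8), (12)–(14) and $H_k\le M_kh$ give
$$\mathbb EX_Q^2\le Cw^2h^2H_k^{2s-2}\big(M_k^2\epsilon_{k-1}^2+\mathbb EV^2\big)\le\frac{Cw^2h^{2s}}{M_k}.$$
The last sum has second moment at most $Ch^2\epsilon_{k_*}^2/n$. Since $M_{k_*+1}>h^{-d}$, the first bound in (13) gives $\epsilon_{k_*}\le Ch^{2s+2}$. Adding the $L^2$ norms over levels,
$$\|\nu(g)\|_2\le Ch^s/\sqrt n.\tag{16}$$

**5. From the functionals to the estimator.** Let $\nu'$ be the analogue of $\nu$ with the colors exchanged. It also satisfies (15) and (16). Let $e(g)$ be the sum of the cell errors under the options finally chosen. Averaged over its final coin, a flagged cell changes its error by $-\gamma\xi_z(e_z^+-e_z^-)=\Delta_z$. Hence
$$e(g)=\nu(g)+\nu'(g)+\chi(g),$$
where $\chi(g)$ is a sum of conditionally independent centered terms from the coins.

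Such a term is nonzero only for a good cell with $K=1$. In that cell $|u|\le C/\bar m$, so (6) bounds the term by $C\|g\|_\infty/N$. Therefore $\mathbb E\chi(g)^2\le CL\|g\|_\infty^2/N^2$. Applying (15) to $g_0$ and (16) to $g_1$ bounds $\mathbb E[e(g)^2\mid\mathcal F]$ by the right side of (3), for every regular sample.

We now remove the conditioning. On $\Omega$, every box of volume at least $(\eta h)^d$ has labeled and unlabeled mass within a factor $1\pm C\sqrt{L\log n/n}$ of its probability. For small $c_0$, the sample is therefore regular and every leaf has at least two labeled points. Since $\overline P=(nP_n+N\widetilde P_N)/(n+N)$, and the labeled leaf means weighted by $n_\ell/n$ sum to $P_ng$, we have the exact identity
$$\mathcal E_T(g)=(1+n/N)\,e(g)\quad\text{on }\Omega.$$
Off $\Omega$, we use $|\mathcal E_T(g)|\le2\|g\|_\infty$ and $\Pr(\Omega^c)\le n^{-1}L^{-2s/d}$. This proves (3).

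The tree is label-blind, so the last term of (2) is uncorrelated with the others. Its second moment is $\mathbb E\sum_iW_i^2\operatorname{Var}(Y_i\mid X_i)$. On $\Omega$ we have $nW_i\le1+C\sqrt{L\log n/n}$, and off $\Omega$ the sum is at most one. The first term of (2) has variance at most $4/N$. Together with (3), this proves (4). ∎

## D Lower Bounds: Analysis

### D.1 Label-Blind Trees

**Proof of Theorem 2.** Theorem 1 gives the upper bound. For the lower bound it suffices to obtain each of the three terms separately.

**1. Noise and unlabeled sampling.** The weights sum to one, so independent noise of variance $\sigma^2$ contributes at least $\sigma^2/n$.

Next take $\varepsilon=0$. Choose $r=\pm x^{(1)}$ so that $y=f+r$ has variance at least $1/12$ under the uniform law. The densities $1$ and $1+cN^{-1/2}(y-\int y)$ give means that differ by order $N^{-1/2}$. For small $c$, both are admissible and the laws of the $n+N\le2N$ observations are within total variation $1/2$. Le Cam's two-point bound gives $c/N$.

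**2. Test functions for the remaining term.** Take uniform features and $\varepsilon=0$. Divide $[0,1]^d$ into $\kappa$ equal cubes, where $C_0L\le\kappa\le2^dC_0L$ and $C_0$ is a large constant. Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Let $\phi_a$ be the copy of $\prod_i\psi(x^{(i)})$ rescaled to cube $a$.

Every function $r=c\kappa^{-s/d}\sum_a\pm\phi_a$ is admissible and has integral zero. Put $D_a=\sum_iW_i\phi_a(X_i)$. The tree does not depend on the signs, so averaging over them gives
$$\sup_P\mathbb E(\hat\mu_T-\mu)^2\ge c\kappa^{-2s/d}\,\mathbb E\sum_aD_a^2\ge c\kappa^{-2s/d-1}\Big(\mathbb E\sum_a|D_a|\Big)^2.\tag{17}$$

The integral of $\phi_a$ over a box is a product of one-dimensional integrals. It vanishes unless a vertex of the box lies in the interior of cube $a$. Call $a$ *free* if the interior of its cube contains no vertex of a leaf. At most $2^dL$ indices are not free.

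Let $Z_a=P_n\phi_a$. Since $\kappa\le n$, we have $c/(n\kappa)\le\mathbb EZ_a^2\le1/(n\kappa)$ and $\mathbb EZ_a^4\le4/(n\kappa)^2$. Hölder's inequality gives $\mathbb E|Z_a|\ge c/\sqrt{n\kappa}$. Applying Cauchy–Schwarz to the indices that are not free, and taking $C_0$ large,
$$\mathbb E\sum_{a\text{ free}}|Z_a|\ge c\sqrt{\kappa/n}-\sqrt{2^dL/n}\ge\sqrt{L/n}.\tag{18}$$

**3. Reweighting barely changes the free coordinates.** Put $\delta_\ell=np_\ell/n_\ell-1$, so that
$$D_a-Z_a=\sum_\ell\delta_\ell\,P_n(\phi_a\mathbf 1_\ell).$$
Work on $\Omega$, and call a leaf small if its volume is below $\log^3n/n$. By (1), a small leaf contributes at most $|p_\ell-n_\ell/n|\le C\log^2n/n$ to $\sum_a|D_a-Z_a|$.

Every other leaf has $|\delta_\ell|\le C/\log n$. For free $a$, we may replace $P_n(\phi_a\mathbf 1_\ell)$ by $(P_n-P_X)(\phi_a\mathbf 1_\ell)$. The total contribution of these leaves to the free coordinates is therefore at most
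$$\frac C{\log n}\sup_{F\in\mathcal H}|(P_n-P_X)F|.$$
Here $\mathcal H$ consists of the products $(\sum_a\alpha_a\phi_a)(\sum_{\ell\le L}\pm\mathbf 1_{R_\ell})$, with $\alpha_a\in\{0,\pm1\}$ and disjoint, possibly empty, boxes $R_\ell$.

These functions are bounded by one and have at most $3^\kappa2^L(n+1)^{2dL}$ restrictions to any $n$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $C\sqrt{L\log n/n}$. Off $\Omega$, we have $\sum_a|D_a-Z_a|\le2$. Since $L\le n/\log^5n$,
$$\mathbb E\sum_{a\text{ free}}|D_a-Z_a|\le\frac{CL\log^2n}{n}+C\sqrt{\frac{L}{n\log n}}+2\Pr(\Omega^c)\le C\sqrt{\frac{L}{n\log n}}.$$
For large $n$, this is at most half of the bound in (18). Substituting into (17) gives $c\,n^{-1}L^{-2s/d}$. ∎

### D.2 Sample-Split Trees

**Proof of Theorem 3.** Condition on the tree, its default values, the unlabeled sample and the counts $n_\ell$. The labeled features are then independent and uniform within their leaves. Hence
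$$\mathbb E(\hat\mu_T-\mu)^2\ge\mathbb E\sum_{\ell:\,n_\ell\ge1}\frac{p_\ell^2}{n_\ell}\operatorname{Var}\big(r(X)\mid X\in\ell\big).$$
On a box with sides $a_1,\dots,a_d$ and volume $v_\ell$, the variance is $\sum_ia_i^2/(12d^2)$. By the arithmetic–geometric mean inequality, this is at least $v_\ell^{2/d}/(12d)$.

Leaves with $v_\ell\ge1/(2L)$ have total volume at least $1/2$. On $\Omega$, for small $c_0$, they satisfy $p_\ell\ge v_\ell/2$ and $1\le n_\ell\le2nv_\ell$. By convexity, their contribution is at least
$$\frac cn\sum_{\ell:\,v_\ell\ge1/(2L)}v_\ell^{1+2/d}\ge\frac{c}{nL^{2/d}}.$$
Since $\Pr(\Omega)\ge1/2$, the claim follows. ∎
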